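# UNBUDGETED LOOKAHEAD MASKS COVER MODERATELY SPARSE FEASIBLE SETS IN A WORST-CASE STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that edits a parent sequence can enforce a constraint by looking ahead: it admits a move when at most $k$ further edits, at untouched positions, lead to a feasible design. Recent work on directed evolution measured the reach of such masks on ten-position examples, and left constraints that couple all positions as an open regime. We determine the asymptotic worst case over all constraints. The setting has length $L$, a fixed alphabet of even size, no mutation budget, a uniformly random feasible parent, and a feasible share of at least $e^{-K}$, where $K\to\infty$ and $K=o(L)$. Put $c_M=\sqrt{(M+1)/(3(M-1))}$ and $c_1=\infty$. At depth $c\sqrt{LK/2}$, the worst-case share of feasible designs reached tends to exactly $1/M$ whenever $c_{M+1}<c<c_M$. It therefore tends to one for $c>1$ and to zero for $c\le1/\sqrt3$. The guarantee needs a single round of editing and also holds for odd alphabets. The matching examples withstand any number of rerootings. A by-product is the sharp asymptotic distance at which any fixed number of subsets of this density can be kept apart.

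## 1 INTRODUCTION

A directed evolution campaign builds its variants from a parent, one substitution at a time. When only some sequences can be made, a mask on the substitutions keeps the proposals legal. The mask can also hide legal designs, because every order of a design's edits may pass through a state that it refuses.

Anonymous (2026) studies this loss for the EvoGFN sampler. That work proves that an exact mask can be NP-hard to evaluate, and sweeps a family of lookahead masks lying between the local test and the exact one. On its ten-position codebooks, depth three recovers every design. Its general lower bound on the depth is the minimum distance of the codebook less one, and its general upper bound is the sequence length.

Here we locate the worst case between these bounds, for unbudgeted editing from a random feasible parent. If the feasible share is at least $e^{-K}$, with $1\ll K\ll L$, the relevant scale is $r=\sqrt{LK/2}$. This is far above anything minimum distance can certify and far below $L$. On this scale, for even alphabets, worst-case coverage rises through the values $\dots,\frac14,\frac13,\frac12,1$ at explicit thresholds.

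The results separate the two directions. We first give the guarantee, which assumes nothing about the form of the predicate (§3.1). For even alphabets we then build a predicate that attains each step (§3.2). Together they give the staircase and a sharp inequality for several separated sets (§3.3). Finally we show that the order of the edits matters: a prescribed order can need twice the depth (§3.4).

## 2 A LOOKAHEAD MASK OVER THE CONSTRUCTION GRAPH

**Construction graph.** We use the unbudgeted graph of the support study in Anonymous (2026, Appendix D). The alphabet $\mathcal V$ has fixed size $v\ge2$, and the parent is $a\in\mathcal V^L$. Write $\Delta(s,y)$ for the set of positions where two sequences differ, and $d(s,y)$ for its size. A state $s$ has touched set $\Delta(a,s)$, whose complement is the untouched set $U(s)$. A move substitutes one untouched position, so no edit is undone.

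**Looking ahead.** Let $F\subseteq\mathcal V^L$ be the feasible set. A *witness* for $s$ is a design $y\in F$ that agrees with $s$ on the touched set. The depth-$k$ mask admits a move if the resulting state has a witness within distance $k$. Depth zero is the local mask, and depth $L$ is the completion oracle. Let $\delta_a(s)$ be the least depth at which $s$ can be reached from $a$, with $\delta_a(a)=0$ and $\delta_a(s)=\infty$ if no depth suffices. With $\nu$ the uniform law on $F$, the *coverage* is
$$\operatorname{cov}_k(F)=(\nu\otimes\nu)\{(a,x):\delta_a(x)\le k\}.$$

**Regime.** Except in Proposition 1, we assume
$$|F|\ge e^{-K}v^L,\qquad K\to\infty,\qquad K/L\to0. \tag{1}$$
Logarithms are natural. Put
$$r=\sqrt{LK/2},\qquad q=r/L,\qquad c_M=\sqrt{\frac{M+1}{3(M-1)}}\ \ (M\ge2),\qquad c_1=\infty .$$
Then $q\to0$, $K=2qr$ and $\sqrt L=o(r)$. The constants $c_M$ decrease from $c_2=1$ to $1/\sqrt3$.

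**Relation to the separation bound.** Anonymous (2026) observes that a codebook of minimum distance $d_0$ needs depth at least $d_0-1$. Deleting $d_0-1$ positions is injective on such a codebook, so $d_0-1\le K/\log v$. Under (1), that argument can only certify depths that are $o(r)$.

## 3 RESULTS

### 3.1 Coverage under an arbitrary predicate

**Theorem 1 (Guarantee).** *Fix $v\ge2$, an integer $M\ge1$ and $c>c_{M+1}$. Uniformly over all $F$ satisfying (1),*
$$\operatorname{cov}_{cr}(F)\ge \frac1M-o(1).$$

The proof occupies Appendices B–F and has three parts.

1. Resampling the parent block by block reaches a uniformly distributed feasible design at small depth. That design may depend strongly on the parent.
2. Different parents then trade targets, which weakens the dependence. Under a suitable coupling, any $M+1$ targets include two that are close enough to trade.
3. A trade would ordinarily undo some edits. We avoid this by holding back a small random reserve of edits.

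After a bounded number of trades the target is independent of the parent.

### 3.2 A predicate that attains each step

The constants come from a classical bound on mean differences (compare Plackett, 1947).

**Lemma 1 (Mean difference).** *For $M\ge2$ real numbers $b_1,\dots,b_M$, the mean of $|b_i-b_j|$ over pairs $i<j$ is at most $2c_M(\frac1M\sum_i b_i^2)^{1/2}$. Equality holds for an arithmetic progression of mean zero.*

*Proof.* Sort the numbers. The sum over pairs is $\sum_i(2i-M-1)b_i$, and $\sum_i(2i-M-1)^2=M(M^2-1)/3$. Apply Cauchy–Schwarz and divide by $\binom M2$. □

**Lemma 2 (Separated cells).** *Suppose $F$ is a union of cells at pairwise distance greater than $2k+1$. Under the depth-$k$ mask, every feasible design reached lies in the parent's cell. This remains true after any number of rerootings at designs already reached.*

*Proof.* Every admitted state is within distance $k$ of exactly one cell. Adjacent states have the same cell, since otherwise two cells would be within distance $2k+1$. □

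**Theorem 2 (Obstruction).** *Fix an even $v$, an integer $M\ge2$ and $0\le c<c_M$. Let $K\to\infty$ and $K/L\to0$. For large $L$ there is a feasible set of share at least $e^{-K}$ in which, from every feasible parent, depth $cr$ reaches at most $1/M$ of the designs. The bound holds after any number of rerootings.*

*Proof.* Let $\chi:\mathcal V\to\{\pm1\}$ take each value equally often. Let $\gamma_1<\dots<\gamma_M$ be the arithmetic progression of mean zero and mean square one. Assign to each permutation $\pi$ of $[M]$ its own group $I_\pi$ of $\ell=\lfloor L/M!\rfloor$ positions. Choose $\kappa\in(0,1)$ with $\kappa c_M>c$, put $\theta=2\kappa q$, and define
$$A_j=\Big\{x:\ \Big|\sum_{p\in I_\pi}\chi(x_p)-\theta\ell\gamma_{\pi(j)}\Big|\le K^{1/4}\sqrt L\ \text{ for every }\pi\Big\},\qquad F=\bigcup_{j=1}^M A_j .$$
Permuting the groups shows that the cells have equal size.

*Size.* Draw the positions independently. In $I_\pi$ give letter $t$ probability $(1+\theta\gamma_{\pi(j)}\chi(t))/v$, and draw leftover positions uniformly. By Chebyshev's inequality, $A_j$ has probability $1-o(1)$. On $A_j$, the logarithm of the density of this law against the uniform law is
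$$L\theta^2/2+O\big(\theta K^{1/4}\sqrt L+L\theta^3+1\big)=\kappa^2K+o(K).$$
Hence $A_j$ has share at least $e^{-\kappa^2K-o(K)}\ge e^{-K}$.

*Distance.* One substitution changes one group sum by at most two. For $i\ne j$, the equality case of Lemma 1 gives
$$d(A_i,A_j)\ge\tfrac12\theta\ell\sum_\pi|\gamma_{\pi(i)}-\gamma_{\pi(j)}|-o(r)=2\kappa c_Mr-o(r).$$
This exceeds $2cr+1$ for large $L$, so Lemma 2 applies. □

The predicate is a fixed combination of bands with weights $\pm1$. Its completion oracle is polynomial, since it asks, for each cell and group, whether the untouched positions can bring one sum into an interval. The need for deep lookahead therefore does not come from computational hardness.

### 3.3 The staircase

**Corollary 1.** *Fix an even $v$ and $c\ge0$. The minimum of $\operatorname{cov}_{cr}(F)$ over sets satisfying (1) tends to $1/M$ if $c_{M+1}<c<c_M$, and to $0$ if $c\le1/\sqrt3$. The limits are the same if unlimited rerooting is allowed.*

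*Proof.* Combine Theorems 1 and 2. If $c\le1/\sqrt3$, Theorem 2 applies for every $M$. □

Table 1: Limiting worst-case coverage at depth $c\sqrt{LK/2}$, for even alphabets under (1). Thresholds are rounded.

| $c$ | $\le0.577$ | $\cdots$ | $(0.707,0.745)$ | $(0.745,0.816)$ | $(0.816,1)$ | $>1$ |
|---|---|---|---|---|---|---|
| Coverage | $0$ | $\cdots$ | $1/4$ | $1/3$ | $1/2$ | $1$ |

**Corollary 2 (Several separated sets).** *Fix $v\ge2$ and $M\ge2$. Among any $M$ subsets of $\mathcal V^L$ that each satisfy (1), two are within distance $(2c_M+o(1))r$. For even $v$ the constant is optimal.*

*Proof.* Suppose all distances exceed $2cr+1$ for a fixed $c>c_M$. Trim the sets to the size of the smallest. Their union has coverage at most $1/M$ by Lemma 2, and at least $1/(M-1)-o(1)$ by Theorem 1, a contradiction. The cells of Theorem 2 show optimality. □

### 3.4 Comparison with a prescribed edit order

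Concentration of measure gives the right order of magnitude even for left-to-right editing. We use McDiarmid's inequality (McDiarmid, 1989). If $Z$ is a function of $n$ independent variables, each of which changes it by at most $b$, then
$$\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2b^2n/8},\qquad \mathbb P(Z-\mathbb EZ>t)\le e^{-2t^2/(b^2n)}.$$

**Proposition 1 (Left-to-right editing).** *There is an absolute constant $C_0$ with the following property. Let $S\subseteq\mathcal V^m$ be any feasible set, let $a,x$ be independent and uniform on $\mathcal V^m$, and let $\theta\ge1$. The probability that $x\in S$ and that editing $a$ into $x$ from left to right needs depth above $C_0\sqrt{m\theta}$ is at most $2e^{-\theta}$.*

*Proof.* Put $h_j=\min\{d(y_{>j},a_{>j}):y\in S,\ y_{\le j}=x_{\le j}\}$. If $x\in S$, then $h_m=0$ and depth $\max_jh_j$ suffices.

Fix $i<j$ and condition on $x_{\le i}$ and $a_{>j}$. Let $\Phi(b)$ be the value of $h_j$ when $x_{(i,j]}=b$. If $\Phi\equiv\infty$, then $x\notin S$. Otherwise $\Psi(b)=\min_{b'}[\Phi(b')+d(b,b')]$ is finite, $1$-Lipschitz and at most $\Phi$. We have $h_i=\Psi(a_{(i,j]})$ and $h_j\ge\Psi(x_{(i,j]})$. McDiarmid's inequality in $2(j-i)$ variables gives
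$$\mathbb P(x\in S,\ h_i>h_j+t)\le e^{-t^2/(j-i)}.$$

For each power of two $\ell\le m$, apply this to the $\lfloor m/\ell\rfloor$ consecutive intervals of length $\ell$ counted from the right, with $t_\ell=\sqrt{\ell(\theta+2\log(m/\ell))}$. The failure probabilities sum to at most $e^{-\theta}\sum_\ell\ell/m\le2e^{-\theta}$. Every suffix is a disjoint union of such intervals of distinct lengths. Outside the failure events, $\max_jh_j\le\sum_\ell t_\ell\le C_0\sqrt{m\theta}$. □

Conditioning on $a,x\in F$ costs a factor of at most $e^{2K}$. So for every $K\ge0$ and $\varepsilon\in(0,1/2]$, depth $C_0\sqrt{L(2K+\log(2/\varepsilon))}$ gives coverage at least $1-\varepsilon$.

This order cannot give the constant of Theorem 1. Take the two cells of Theorem 2 with $M=2$, and prefix them with different letters. For half of the pairs $(a,x)$, the first move forces every witness into the other cell, at distance at least $(2\kappa-o(1))r$. Here $\kappa$ can be arbitrarily close to one, whereas a freely chosen order needs only $(1+o(1))r$.

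## 4 DISCUSSION

In the setting of Corollary 1, the feasible share fixes what lookahead can promise. Below depth $r/\sqrt3$ it can promise no positive share of the designs, and above depth $r$ it reaches almost all of them. Rerooting moves none of the thresholds. At these depths an exhaustive search faces $\exp(\Theta(r\log(L/r)))$ continuations. That exceeds every fixed power of $e^K$, which bounds the expected cost of one uniform rejection sample.

The result has four limits.

- It concerns support. It supplies neither an efficient sampler nor a complexity lower bound for a mask that exploits structure.
- It averages over the parent, as it must. The set $\{a\}\cup\{x:d(a,x)\ge L/4\}$ has share $1-o(1)$ and traps $a$ at every depth $o(L)$.
- It is asymptotic and makes no numerical prediction at ten positions.
- It leaves undetermined the values at the thresholds $c_M$ and the sharp constants for odd alphabets.

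The natural next cases are a mutation budget much smaller than $L$, and exponentially small shares $K=\Theta(L)$.

## A RELATED WORK

### A.1 Masks and completion

The construction graph and the depth-$k$ family are those of Anonymous (2026). Bi et al. (2024) use lookahead masks in vehicle routing. In grammar-constrained decoding a parser provides exact completion, and the remaining problem is the distribution (Park et al., 2024).

### A.2 Concentration for two and for several sets

The scale $\sqrt{LK}$ and the case $M=2$ of Corollary 2 are classical (Harper, 1966; Marton, 1986). Alon et al. (1998) obtain sharp asymptotic isoperimetry in graph powers in the corresponding range of distances. For several sets, Chung et al. (1996) and Gozlan & Herry (2018) relate separation to higher eigenvalues. These results bound distances between sets. They do not route a given parent to an independent target, and they allow a repair to use any position.

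### A.3 Geodesics in the cube

Trajectories of the construction graph are Hamming geodesics. Leader & Long (2014) find long geodesics in subgraphs of the cube, and Hollom (2026) finds antipodal geodesics with $O(\sqrt L)$ colour changes in any two-colouring of its edges. Our feasible sets need not contain an edge, so the question here is how near to them a geodesic can stay.

### A.4 Position of this work

We know of no earlier determination of worst-case lookahead coverage, or of the constant in Corollary 2 for $M\ge3$. Several tools are borrowed. Proposition 1 combines infimal convolution (Maurey, 1991) with dyadic chaining. Coupling one position at a time is Marton's method. Mixing over a random list and selecting a member by likelihood comes from soft covering (Wyner, 1975; Cuff, 2013). One coupling of several laws need not be optimal for every pair (Angel & Spinka, 2019), which is why Appendix D defines closeness through conditional laws.

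## B POSTPONED EDITS AND RANDOM RESETS

Fix $M$ and $c$ as in Theorem 1, and any sequence of instances satisfying (1). Choose $\eta\in(0,1)$ and $c'$ with
$$c_{M+1}(1+3\eta)<c'<c,$$
and put $k=c'r$. Implicit constants may depend on fixed parameters, but not on $L$, $K$ or $F$.

Write $u$ for the uniform law on $\mathcal V$ and $\|\cdot\|$ for total variation distance. A *$w$-set* contains each position independently with probability $w$. For a set $E$ of positions, $s^E$ is $s$ with the positions of $E$ reset to the parent's letters.

### B.1 Two Lipschitz relaxations

The first function below measures how far a state is from being reachable at depth $k$. The second measures how far it is from having a short repair inside a set $U$ of positions:
$$e_a(s)=\min_{s'}\big[(\delta_a(s')-k)_++d(s,s')\big],$$
$$g(s,U)=\min_{y\in F}\big[(d(s,y)-k)_++|\Delta(s,y)\setminus U|\big].$$
The function $e_a$ is $1$-Lipschitz. The function $g$ is $2$-Lipschitz in $s$, and is $1$-Lipschitz and non-increasing in $U$.

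**Lemma 3 (Postponement).** *(a) For $x\in F$, we have $\delta_a(x)\le k+e_a(x)$.*

*(b) Suppose each of $s_1,\dots,s_J$ arises from the preceding state, starting at $s_0$, by at most $b$ substitutions at untouched positions. Then*
$$e_a(s_J)\le2e_a(s_0)+b+2\sum_{i=1}^Jg(s_i,U(s_i)).$$

*Proof.* Delete from a trajectory all moves in a set $C$ of positions. Every witness remains a witness, and its distance grows by at most $|C|$. Hence $\delta_a(s^C)\le\delta_a(s)+|C|$.

(a) Let $s'$ attain $e_a(x)$ and put $C=\Delta(x,s')$. The state $x^C=(s')^C$ is reachable at depth $\delta_a(s')+|C|\le k+e_a(x)$. The remaining moves have witness $x$, within distance $|C|$.

(b) Let $s'$ attain $e_a(s_0)$ and let $y_i$ attain $g(s_i,U(s_i))$. Put
$$C=\Delta(s_0,s')\cup\bigcup_i\big(\Delta(s_i,y_i)\setminus U(s_i)\big).$$
The state $s_0^C$ is reachable at depth $\delta_a(s')+|C|$. Move from $s_{i-1}^C$ to $s_i^C$ in any order. Each state on the way has witness $y_i$, within distance $b+|C|+d(s_i,y_i)$. Since $d(s_J,s_J^C)\le|C|$,
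$$e_a(s_J)\le2|C|+b+(\delta_a(s')-k)_++\max_i(d(s_i,y_i)-k)_+ .$$
Bounding $|C|$ by the sum of its parts gives the claim. □

### B.2 Resets that a Lipschitz function cannot detect

**Definition 1 (Typical triple).** A random triple $(a,z,E)$ is *typical at rate $w$* if its law has relative entropy $O(K)$ against the reference law, under which $a$ and $z$ are uniform on $\mathcal V^L$, $E$ is a $w$-set, and all three are independent. We use the same term for a pair $(z,E)$.

Write $Z\approx Z'$ when $\mathbb E|Z-Z'|=O(rq^{1/4})$.

**Lemma 4 (Exchange).** *Let $(a,z,E)$ be typical at a rate $w\le\sqrt q$.*

*(i) If $f$ is $2$-Lipschitz in its last argument and $\tilde E$ is an independent $w$-set, then $f(a,z,E)\approx f(a,z,\tilde E)$. The same holds for typical pairs.*

*(ii) If $f$ is $2$-Lipschitz on $\mathcal V^L$, then $f(z)\approx f(z^E)$. Here $f$ may be random, provided it is independent of the triple.*

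*Proof.* Let $Z$ be the difference in question, and first work under the reference law. In (i), condition on $(a,z)$ and consider the pairs $(1_{p\in E},1_{p\in\tilde E})$. In (ii), condition on $f$ and consider the pairs $(z_p,z^E_p)$. In both cases the pairs are independent over $p$. Each is exchangeable and has unequal entries with probability at most $\sqrt q$.

Condition further on the unordered pairs, and let $n$ of them be unequal. Then $Z$ is an odd function of $n$ fair signs, each of which changes it by at most four. For $0<\theta\le1/2$, McDiarmid's inequality gives
$$\mathbb E_{\rm ref}\,e^{\theta|Z|}\le2\,\mathbb E_{\rm ref}\,e^{2\theta^2n}\le2e^{4\theta^2\sqrt qL}.$$
Take $\theta^2=K/(\sqrt qL)=2q^{3/2}$. The entropy inequality $\mathbb E_PW\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^W$ gives $\theta\,\mathbb E|Z|=O(K)$ under the actual law. Finally, $K/\theta=\sqrt2\,rq^{1/4}$. □

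**Definition 2 (Reserve).** A measure $P$ of bounded mass on pairs $(a,y)\in F\times F$ is *served with reserve $w$* if $e_a(y^E)/r\to0$ in measure, where $E$ is an independent $w$-set.

This property passes to smaller measures, bounded multiples and sums of boundedly many measures.

## C A FIRST TARGET

**Lemma 5 (Block resampling).** *There is an absolute constant $n$ such that, for every $w\le\sqrt q$, some coupling $P$ of $\nu$ with itself is served with reserve $w$ and satisfies $\mathrm{KL}(P\|\nu\otimes\nu)\le(n+2)K$.*

*Proof.* Draw $a\sim\nu$ and an independent $w$-set $E$. Split the positions outside $E$ into $n$ blocks of size at most $\lceil L/n\rceil$, and let $E$ be block $n+1$. Starting from $a$, resample each block in turn, uniformly among the contents that keep the design feasible. Call the result $y$. Given $E$, each of the successive designs has law $\nu$.

Let $S_j$ be the set of allowed contents at stage $j$, and $\sigma_j$ its share of all contents of that block. A design with law $\nu$ selects the letters outside the block with probability proportional to $|S_j|$. Hence $\mathbb E[1/\sigma_j]\le e^K$.

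The density of $(a,y,E)$ against the reference law is at most $e^K\prod_j\sigma_j^{-1}$. By Jensen's inequality its relative entropy is at most $(n+2)K$. So the triple is typical. The same number bounds the mutual information of $a$ and $y$, which is $\mathrm{KL}(P\|\nu\otimes\nu)$.

Given $E$ and the letters outside block $j$, the old and new contents are independent and uniform on $S_j$. The block is untouched before this stage, so witnesses found inside it are witnesses for the parent $a$. We have $\sigma_j\ge e^{-2K}$ except with probability $e^{-K}$. Proposition 1 with $\theta=5K$ therefore shows that depth $C_0\sqrt{5K\lceil L/n\rceil}$ suffices for stage $j\le n$, except with probability $3e^{-K}$. For a large constant $n$, this depth is at most $r/2<k$.

After $n$ stages the state is $y^E$. Thus $e_a(y^E)=0$ with probability $1-o(1)$. Lemma 4(i) replaces $E$ by an independent $w$-set. □

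## D COUPLING THE TARGETS OF DIFFERENT PARENTS

Let $Q$ be a probability measure on $F\times F$, with marginals $Q_1,Q_2$, such that
$$Q_1,Q_2\le O(1)\,\nu,\qquad Q\le D\,\nu\otimes\nu,\qquad \log D=O(K). \tag{2}$$
Put $N=\lceil De^{-\eta K}\rceil$. The *list coupling* of $Q$ is built in four steps.

1. Draw a list $\mathcal L=(a_1,\dots,a_N)$ of independent samples from $Q_1$, and put $\nu_{\mathcal L}=\frac1N\sum_iQ(\cdot\mid a_i)$.
2. Draw independent uniform numbers $\omega_1,\dots,\omega_L\in[0,1]$. Generate $y\sim\nu_{\mathcal L}$ from left to right: $\beta_p$ is the conditional law of letter $p$ given $y_{<p}$, and $y_p$ is its $\omega_p$-quantile in a fixed order of $\mathcal V$.
3. From an independent list $\mathcal L'$ and the same $\omega$, generate $\beta'$ and $y'$ in the same way.
4. Choose an index $I$ with probability proportional to $Q(y\mid a_I)$, and set $a=a_I$.

By Bayes' rule, $(a,y)\sim Q$. The design $y'$ has law $Q_2$ and is independent of $\mathcal L$. A union bound over the list gives
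$$\operatorname{law}(a,y')\le N\,Q_1\otimes Q_2. \tag{3}$$

Given $\omega$, call the lists *close* if
$$\sum_p\|\beta_p-\beta'_p\|\le2c_{M+1}(1+3\eta)r.$$
Put $\tau_p=\|\beta_p-u\|+\|\beta'_p-u\|$.

**Lemma 6 (Close lists).** *We have $\mathbb E\sum_p\tau_p^2=O(K)$, and the lists are close with probability at least $1/M-o(1)$.*

*Proof.* View $y$ as drawn from $Q(\cdot\mid a_I)$ with $I$ uniform. The other members of the list are then independent of $y$. Since $Q(y\mid a)\le D\nu(y)\nu(a)/Q_1(a)$,
$$\mathbb E\frac{\nu_{\mathcal L}(y)}{\nu(y)}\le\frac DN+\mathbb E\frac{Q_2(y)}{\nu(y)}\le e^{\eta K}+O(1).$$
So $\Lambda=\log(v^L\nu_{\mathcal L}(y))$ is at most $(1+2\eta)K$, both in expectation and with probability $1-o(1)$.

Write $b_p(t)=v\beta_p(t)-1\in[-1,v-1]$, and let $\langle\cdot\rangle$ denote the mean over letters. Then $\mathrm{KL}(\beta_p\|u)=\langle\phi(b_p)\rangle$, where
$$\phi(b)=(1+b)\log(1+b)-b\ge\frac{b^2}{2(1+b_+)}. \tag{4}$$
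The chain rule gives $\mathbb E\Lambda=\mathbb E\sum_p\mathrm{KL}(\beta_p\|u)$. Hence $\mathbb E\sum_p\langle b_p^2\rangle=O(K)$, which proves the first claim.

Given the list, $\Lambda-\sum_p\mathrm{KL}(\beta_p\|u)$ is a sum of martingale differences. Its second moment is $O(K)$, because $(1+b)\log^2(1+b)\le b^2$. Call a list *good for $\omega$* if $\sum_p\mathrm{KL}(\beta_p\|u)\le(1+3\eta)K$. By Chebyshev's inequality, $\mathcal L$ is good with probability $1-o(1)$.

Fix $\omega$ and any $M+1$ good lists. For each list put $\bar b=b\,1_{b\le\eta}$. By (4),
$$\sum_p\langle\bar b_p^2\rangle\le2(1+\eta)(1+3\eta)K,\qquad\sum_p\langle|b_p-\bar b_p|\rangle=O(K).$$
We have $\|\beta_p-\beta_p'\|=\frac12\langle|b_p-b'_p|\rangle$. Apply Lemma 1 to the $M+1$ values of $\bar b_p(t)$, and then Cauchy–Schwarz over $p$ and $t$. The mean of $\sum_p\|\beta_p-\beta'_p\|$ over pairs of lists is at most
$$c_{M+1}\sqrt{2(1+\eta)(1+3\eta)LK}+O(K)\le2c_{M+1}(1+3\eta)r$$
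for large $L$. So two of the lists are close.

The theorem of Motzkin & Straus (1965) states that, in a finite graph with no clique on $M+1$ vertices, two independent samples from any law on the vertices are adjacent with probability at most $1-1/M$. Apply it to the graph joining good lists that are not close. This gives $\mathbb P(\text{close}\mid\omega)\ge\mathbb P(\text{good}\mid\omega)^2/M$. Averaging over $\omega$ finishes the proof. □

## E CHANGING THE TARGET WITHOUT UNDOING AN EDIT

We keep the list coupling of a measure $Q$ satisfying (2). The *past* at position $p$ consists of both lists and all random choices made at earlier positions. It excludes the index $I$. Every auxiliary sequence or set below is generated position by position, with fresh coins. The joint law of the choices at $p$, given the past, depends only on $(\beta_p,\beta'_p)$.

The quantile coupling gives $\mathbb P(y_p\ne y'_p\mid\text{past})\le v\tau_p$. Lemma 6 gives, for every $w>0$,
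$$\mathbb E\sum_p\tau_p=O(r),\qquad\mathbb E\sum_p\tau_p1_{\tau_p>w}=O(K/w). \tag{5}$$

### E.1 Hiding disagreements in a random set

**Lemma 7 (Typicality).** *Suppose that, given the past, $p\in E$ has probability exactly $w$. Suppose also that the law of $z_p$, given the past and $1_{p\in E}$, is within $O(\tau_p)$ of $u$. Then $(a,z,E)$ is typical at rate $w$.*

*Proof.* Every law $\zeta$ on $\mathcal V$ satisfies $\mathrm{KL}(\zeta\|u)\le4v\|\zeta-u\|^2$. By the chain rule and Lemma 6, $(\mathcal L,z,E)$ has relative entropy $O(K)$ against the product of $Q_1^{\otimes N}$ and the reference law of $(z,E)$.

Conditioning on $I$ adds at most $\log N=O(K)$ on average. Keep only member $I$ of the list, and average over $I$. By data processing and convexity, $(a,z,E)$ has relative entropy $O(K)$ against the product of $Q_1$ and that reference law. Replacing $Q_1$ by the uniform law adds at most $K+O(1)$. □

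**Lemma 8 (Padding).** *Let $0<w<1$. Suppose that, given the past, the law of $z_p$ is within $O(\tau_p)$ of $u$, and that $z_p\ne z'_p$ with probability $O(\tau_p)+o(w)$, uniformly in $p$ and the past. Put $X=\{p:\tau_p>w/C\}$ for a large constant $C$. Then there is a set $H\supseteq\Delta(z,z')\setminus X$ with*
$$\mathbb P(p\in H\mid\text{past},z_p)=w,\qquad\mathbb E|\Delta(z,z')\setminus H|=O(K/w).$$
*If $z_p$ and $z'_p$ have the same law given the past, then also $\mathbb P(p\in H\mid\text{past},z'_p)=w$.*

*Proof.* For $p\in X$, decide membership by an independent coin of bias $w$. At these positions the disagreement probability is $O(\tau_p)$, so (5) gives the expectation bound.

For $p\notin X$, each letter has probability at least $1/(2v)$, and a disagreement has probability at most $w/(2v)$. Hence $\mathbb P(z'_p\ne t\mid\text{past},z_p=t)\le w$ for each letter $t$. Put $p$ in $H$ whenever $z_p\ne z'_p$. When $z_p=z'_p=t$, add it with the probability that brings the conditional total to $w$.

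If the two laws agree, the events $\{z_p=t\ne z'_p\}$ and $\{z'_p=t\ne z_p\}$ are equally likely. This gives the last claim. □

### E.2 Spending part of the reserve

Put $\alpha=q^{9/10}$ and $J=\lceil q^{-1/5}\rceil$.

**Proposition 2 (Change of target).** *Let $0\le w=O(\alpha)$ and $w^+=1-(1-w)(1-\alpha)$. If $Q$ satisfies (2) and is served with reserve $w^+$, then the measure $\mathbb P((a,y')\in\cdot\,,\ \text{close})$ is served with reserve $w$.*

*Proof.* We construct a chain of states to which Lemma 3(b) applies.

*Step 1: the chain.* Pad $(y,y')$ at rate $\alpha$, obtaining a set $G$ and an exceptional set $X$. Draw an independent $w$-set $E'$, and give each position an independent uniform label in $[J]$. For $0\le i\le J$, put
$$E_i=E'\cup\{p\in G:\text{the label of }p\text{ exceeds }i\},\qquad s_i=(y')^{E_i}.$$
Each $s_i$ arises from $s_{i-1}$ by substitutions at untouched positions. Their number is at most the number of elements of $G$ with label $i$, which is binomial with parameters $L$ and $\alpha/J$. The variances of these counts sum to at most $L$. So their maximum has expectation at most $L\alpha/J+\sqrt L=o(r)$.

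By Lemma 7, $(a,y,E_0)$ is typical at rate $w^+$. The hypothesis and Lemma 4(i) give $e_a(y^{E_0})=o(r)$ in probability. The states $y^{E_0}$ and $s_0$ differ only on $\Delta(y,y')\setminus G$, whose expected size is $O(K/\alpha)=o(r)$. Thus $e_a(s_0)=o(r)$ in probability.

It remains to bound $g(s_i,U(s_i))$. Fix $i\ge1$ and put $\lambda=i/J$. All estimates below are uniform in $i$.

*Step 2: moving to the nearer law.* Let $z$ be $y'$ with fresh uniform letters on $E_i$, so that $s_i=z^{E_i}$. Condition on the past and on $p\notin E_i$.

- If $p\notin X$, the law of $z_p$ is the mixture of $\beta'_p$ and $\beta_p$ with weights proportional to $\lambda$ and $(1-\lambda)(1-\alpha)$. Indeed, either the label is at most $i$, or it exceeds $i$ and $p\notin G$. In the second case $y'_p=y_p$, which has law $\beta_p$.
- If $p\in X$, the law of $z_p$ is $\beta'_p$.

So $(a,z,E_i)$ is typical, at a rate $O(\alpha)$, by Lemma 7.

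Let $\zeta_p$ be the law of $z_p$ given only the past. Take $(y^*,\beta^*)=(y,\beta)$ if $\lambda\le1/2$, and $(y^*,\beta^*)=(y',\beta')$ otherwise. For a constant $C_1$ independent of $i$,
$$\sum_p\|\zeta_p-\beta^*_p\|\le Y:=\frac12\sum_p\|\beta_p-\beta'_p\|+C_1\alpha\sum_p\tau_p+\sum_{p\in X}\tau_p.$$
By (5), the last two terms have mean $o(r)$. Since $c_{M+1}(1+3\eta)<c'$, the event $\mathcal E=\{Y\le k\}$ satisfies $\mathbb P(\text{close and not }\mathcal E)=o(1)$.

Generate $\tilde z_p$ with conditional law $\beta_p^*$, coupled to $z_p$ so that they differ with conditional probability $\|\zeta_p-\beta^*_p\|$. Then $d(z,\tilde z)-\sum_p\|\zeta_p-\beta_p^*\|$ is a sum of martingale differences with second moment $O(r)$. Consequently
$$\mathbb E\big[(d(z,\tilde z)-k)_+1_{\mathcal E}\big]=O(\sqrt r)=O(rq^{1/4}), \tag{6}$$
where the last step uses $rq=K/2\to\infty$.

*Step 3: the new sequence is almost feasible.* The letters $\tilde z_p$ and $y^*_p$ have the same conditional law. They differ with probability $O(\tau_p+\alpha)$, and $\alpha=o(\sqrt q)$. Pad them at rate $\sqrt q$, obtaining $H'$. By Lemmas 7 and 8, both $(\tilde z,H')$ and $(y^*,H')$ are typical.

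Overwrite both sequences on $H'$ with the same fresh uniform sequence. The results differ in $O(K/\sqrt q)=O(r\sqrt q)$ positions on average. Apply Lemma 4(ii) to each, with the fresh sequence in the role of the parent and $f=d(\cdot,F)$. We obtain
$$d(\tilde z,F)\approx d(y^*,F)=0. \tag{7}$$

*Step 4: moving the repair to untouched positions.* The letters $z_p$ and $\tilde z_p$ differ with conditional probability $O(\tau_p)$. Pad $(z,\tilde z)$ at rate $\sqrt q$, obtaining $H$, so that $(z,H)$ is typical. Using a feasible design nearest to $\tilde z$ gives
$$g(z,H)\le(d(z,\tilde z)-k)_++|\Delta(z,\tilde z)\setminus H|+2d(\tilde z,F).$$
By (6), (7) and Lemma 8, $\mathbb E[g(z,H)1_{\mathcal E}]=O(rq^{1/4})$.

Under the reference law for $(a,z,E_i)$, the state $s_i=z^{E_i}$ is uniform. By symmetry among the letters, $U(s_i)$ is independent of $s_i$ and is a $w'$-set for some $w'\ge1/v$. Keep each of its elements independently with probability $\sqrt q/w'$, obtaining $U'\subseteq U(s_i)$. By data processing, $(s_i,U')$ is typical at rate $\sqrt q$ under the actual law.

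Let $\tilde H$ be an independent $\sqrt q$-set. Parts (i), (ii) and (i) of Lemma 4 give, in turn,
$$g(z,H)\approx g(z,\tilde H)\approx g(s_i,\tilde H)\approx g(s_i,U')\ge g(s_i,U(s_i)).$$
Hence $\mathbb E[g(s_i,U(s_i))1_{\mathcal E}]=O(rq^{1/4})$.

*Step 5: summation.* The sum of these expectations over $i$ is $O(Jrq^{1/4})=O(rq^{1/20})=o(r)$. Lemma 3(b) and Step 1 give $e_a(s_J)1_{\rm close}=o(r)$ in probability. Finally, $s_J=(y')^{E'}$, and $E'$ is independent of $(a,y',1_{\rm close})$. □

## F PROOF OF THE GUARANTEE

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1/4)$. With $n$ from Lemma 5, put
$$m=\Big\lceil\frac{2(n+3)}{\varepsilon\eta}\Big\rceil,\qquad w_j=1-(1-\alpha)^{m+1-j},\qquad D_j=\max\big\{e^{\eta K/2},\ e^{(n+3)K/\varepsilon-j\eta K/2}\big\}.$$
The number $m$ is constant, so $w_j=O(\alpha)$. Also $D_m=e^{\eta K/2}$ and $w_{m+1}=0$. For $0\le j\le m$, we construct a measure $P_j$ on $F\times F$ such that:

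- both marginals are at most $\nu$, and the mass is at least $1-\varepsilon-j\varepsilon/m$;
- $P_j\le D_j\,\nu\otimes\nu$;
- $P_j$ is served with reserve $w_j$.

*The first measure.* Take the coupling of Lemma 5 with reserve $w_0$. The positive part of its log-density against $\nu\otimes\nu$ has mean at most $(n+2)K+1$. Delete the pairs whose density exceeds $D_0$. By Markov's inequality this removes mass at most $\varepsilon$, and the remainder is $P_0$.

*Trading targets.* Given $P_j$ with $j<m$, start with the remainder $R=P_j$, and write $|R|$ for its mass. Form the list coupling of $Q=R/|R|$, with $D=D_j/|R|$. By Lemma 6, the lists are close with probability at least $1/(2M)$ for large $L$. Define
$$R^{\rm out}=\frac{|R|}{2M}\operatorname{law}(a,y\mid\text{close}),\qquad R^{\rm in}=\frac{|R|}{2M}\operatorname{law}(a,y'\mid\text{close}).$$
Then $R^{\rm out}\le R$. The two measures have the same first marginal. They also have the same second marginal, because swapping the lists swaps $y$ with $y'$ and preserves closeness. By Proposition 2, $R^{\rm in}$ is served with reserve $w_{j+1}$. By (3),
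$$R^{\rm in}\le O(1+D_je^{-\eta K})\,\nu\otimes\nu .$$

Replace $R$ by $R-R^{\rm out}$ and repeat. Each repetition multiplies the mass by $1-1/(2M)$, so a fixed number of repetitions leaves mass at most $\varepsilon/m$. Every remainder used has mass bounded below by a constant. Thus each $Q$ satisfies (2) and is served with reserve $w_j$, as required.

Let $P_{j+1}$ be the sum of the measures $R^{\rm in}$. Its marginals are at most those of $P_j$, it has lost mass at most $\varepsilon/m$, and it is served with reserve $w_{j+1}$. Its density is $O(1+D_je^{-\eta K})$, which is at most $D_{j+1}$ for large $K$.

*The last trade.* Form the list coupling of $Q=P_m/|P_m|$, with $D=D_m/|P_m|\le e^{\eta K}$. Now $N=1$, so (3) gives
$$\operatorname{law}(a,y')\le(1-2\varepsilon)^{-2}\,\nu\otimes\nu .$$
By Lemma 6, the lists are close with probability at least $1/M-o(1)$. By Proposition 2 with $w=0$, we have $e_a(y')1_{\rm close}=o(r)$ in probability. Since $k=c'r$ and $c'<c$, Lemma 3(a) gives $\delta_a(y')\le cr$ with probability at least $1/M-o(1)$. Therefore
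$$\operatorname{cov}_{cr}(F)\ge\frac{(1-2\varepsilon)^2}{M}-o(1).$$
Both $\varepsilon$ and the sequence of instances were arbitrary, which proves the theorem. □
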